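# On the Limits of Preconditioning the Forward-Douglas–Rachford Splitting for Graph Total Variation

Claude

*Autonomous unpublished manuscript*

### Abstract

We study how much can be gained by preconditioning the forward-Douglas–Rachford algorithm when a graph total variation is split edge by edge. We first consider scalar signals on a connected graph $G$ with $n$ vertices, with an $\ell_1$ penalty, a positivity constraint, and a $\sigma$-strongly convex data term with $\ell$-Lipschitz gradient. For preconditioners fixed independently of the observations, we show that the optimal worst-case number of iterations per digit of accuracy is, up to universal constants,
$$\max\Big\{\ell/\sigma,\ \sqrt{nR(G)\,\ell/\sigma}\Big\},$$
where $R(G)$ is the length of a longest path under an optimal weighting. The lower bound covers all admissible preconditioners and relaxations. The upper bound is global and needs neither inertia nor restarts. We then consider the simplex-constrained labeling problem with Kullback–Leibler data term. With three labels, we construct nondegenerate instances of maximum degree four on which any locally uniform linear rate requires exponentially many iterations per digit. This holds for every fixed admissible preconditioner, even one chosen with knowledge of the solution.

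## 1 Introduction and Motivation

Raguet (2017) gives a preconditioned form of the forward-Douglas–Rachford splitting, building on Raguet et al. (2013), Raguet and Landrieu (2015) and Davis and Yin (2017). It minimizes a sum $\sum_i g_i+f+h$, with the step size replaced by an operator $\Gamma$ and the splitting weights by operators $W_i$. He proves convergence, without a rate, and applies the method with heuristic preconditioners to two problems on a graph $G=(V,E)$. The first has the form
$$\text{minimize over } \mathbb R^V\qquad f(x)+\sum_{e=uv\in E}\lambda_e|x_u-x_v|+\sum_{v\in V}\lambda_v|x_v|+\iota_{\mathbb R_+^V}(x). \tag{P1}$$
The second regularizes probability vectors $q_v$ in the simplex $\triangle_K$ over a set $K$ of labels,
$$\text{minimize over } \mathbb R^{V\times K}\qquad \sum_{v\in V}\mathrm{KL}(\tilde q_v,\tilde x_v)+\lambda\sum_{uv\in E}\sum_{i\in K}|x_{u,i}-x_{v,i}|+\iota_{\triangle_K^V}(x), \tag{P2}$$
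where $\tilde x=\beta/|K|+(1-\beta)x$, likewise for $\tilde q$, and $\beta\in\,]0,1[$. In both cases each edge contributes one functional $g_e$. This leaves free parameters at every vertex and at both ends of every edge, and we ask what the best choice of them can achieve.

Linear convergence itself is well understood. Local rates follow from partial smoothness (Molinari et al., 2019), and for two subspaces the Douglas–Rachford rate is the cosine of the Friedrichs angle (Bauschke et al., 2014). Rates also follow from error bounds in the style of Hoffman (1952), see van Treek et al. (2025). The usual argument gives an iteration count quadratic in the error bound constant, which is then reduced by restarts or anchoring (Applegate et al., 2023; Ding et al., 2026).

The choice of metric is studied by Giselsson and Boyd (2017), whose square-root rates require one of two terms to be both smooth and strongly convex. For the dual of total variation denoising, this fails as soon as the graph has a cycle. França and Bento (2017) obtain square-root rates on graphs for quadratic consensus. Ye et al. (2020) derive local rates for a dual proximal gradient method on graph total variation, and use them to adapt a forest preconditioner along iterations.

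The closest global bounds that we know come from decomposable submodular minimization (Nishihara et al., 2014; Ene et al., 2017; Li and Milenkovic, 2018). For total variation denoising with $n=|V|$, the last paper gives $O(n|E|)$ parallel iterations per digit for alternating projections, and $O(\sqrt{n|E|})$ for an accelerated method. We are not aware of a lower bound for these problems that holds over all preconditioners.

After describing the algorithm in § 2, we determine in § 3 the optimal worst-case order for problem P1 on every connected graph, for smooth strongly convex $f$ and preconditioners independent of the observations. For denoising it is $\sqrt{nR(G)}$, where $R(G)\le 4|E|$ is a weighted longest path length. Thus the plain iteration matches the accelerated bound above, and improves on it when $R(G)\ll|E|$. No such preconditioner does better by more than a constant factor.

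In § 4 we show that problem P2 with three labels admits no polynomial bound of this kind, even locally and even if the preconditioner is tuned to the instance. The construction encodes linear equations in the labels, an idea that Průša and Werner (2017) use to reduce linear programming to the Potts relaxation. The additional difficulty here is that ill-conditioned equations can often be repaired by rescaling, whereas ours must resist every admissible metric.

## 2 The Forward-Douglas–Rachford Operator on a Graph

### 2.1 Algorithmic Scheme and Preconditioners

The graph $G$ is simple and connected, with $n\ge3$ vertices. Its incidence matrix $D$, for an arbitrary orientation, is given by $(Dx)_e=x_u-x_v$. We write $\mathcal H$ for $\mathbb R^V$ or $\mathbb R^{V\times K}$, and $|\cdot|$ for Euclidean norms. The coordinates at a vertex $v$ span $\mathcal H_v$. For $e=uv$, we set $\mathcal H_e=\mathcal H_u\oplus\mathcal H_v$ and denote by $x^{\mathcal H_e}$ the projection of $x$ onto it.

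In both problems, $f$ is the first term, $g_e$ is the term of the edge $e$, and $h$ collects the remaining terms. With $\operatorname{prox}^M$ the proximity operator in the metric $M$, algorithm 1 of Raguet (2017) reads
$$\begin{aligned}
x_k&=\operatorname{prox}_h^{\Gamma^{-1}}\Big(\sum_e W_ez_{e,k}\Big),\\
\xi_{e,k}&=\operatorname{prox}_{g_e}^{\Gamma^{-1}W_e}\Big(\big(2x_k-\Gamma\nabla f(x_k)\big)^{\mathcal H_e}-z_{e,k}\Big),\\
z_{e,k+1}&=z_{e,k}+\rho_k\big(\xi_{e,k}-x_k^{\mathcal H_e}\big).
\end{aligned}\tag{2.1}$$

We use the following hypotheses on the problems.

**(H1)** In problem P1, $\lambda_e>0$, $\lambda_v\ge0$, and $f$ is $\sigma$-strongly convex with $\ell$-Lipschitz gradient, $0<\sigma\le\ell$. We set $L=\ell\,\mathrm{Id}$.

**(H2)** In problem P2, $L$ is a symmetric matrix majorizing $\nabla^2f$ on $\triangle_K^V$.

Either problem has a unique solution $x^*$. The parameters are *admissible* when the following hold.

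**(C1)** $\Gamma$ is symmetric positive definite, leaves each $\mathcal H_e$ invariant, and $L^{1/2}\Gamma L^{1/2}\preceq4\,\mathrm{Id}$.

**(C2)** Each $W_e$ is symmetric positive semidefinite, has kernel $\mathcal H_e^\perp$ and commutes with $\Gamma$. Moreover $\sum_eW_e=\mathrm{Id}$.

**(C3)** $\rho_k\in[0,2]$ for all $k$.

These conditions contain those of Raguet (2017), where the constant in C1 is below $2$. We allow $4$ so as to cover the larger steps of Aragón-Artacho and Torregrosa-Belén (2022).

Admissible preconditioners are block diagonal with respect to the vertices. Indeed, if $v$ lies on two edges $e,e'$, then $\mathcal H_v=\mathcal H_e\cap\mathcal H_{e'}$ is invariant under $\Gamma$. A leaf $u$ is adjacent to such a vertex, so $\mathcal H_u$ is invariant by symmetry of $\Gamma$. Finally, the $(u,v)$ block of $W_{uv}$ equals that of $\sum_eW_e$, which is zero. Hence $\Gamma^{-1}W_e$ consists of two symmetric positive definite blocks $M_{e,v}$, $v\in e$.

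### 2.2 Formulation on the Product Space

We endow $\mathbf H=\prod_e\mathcal H_e$ with the inner product $\langle z\,|\,z'\rangle=\sum_{e}\sum_{v\in e}z_{e,v}^\top M_{e,v}z'_{e,v}$ and its norm $\|\cdot\|$. We identify $x\in\mathcal H$ with $(x^{\mathcal H_e})_e\in\mathbf H$. Then $\|x\|^2=x^\top\Gamma^{-1}x$, and $\Sigma\colon z\mapsto\sum_eW_ez_e$ is the orthogonal projector onto $\mathcal H$.

Let $\mathbf g(\xi)=\sum_eg_e(\xi_e)$, and let $\mathbf h$ extend $h$ by $+\infty$ outside $\mathcal H$. Their subdifferentials are taken in the metric of $\mathbf H$. To each $z\in\mathbf H$ corresponds a unique tuple $(x,\xi,a,b,c)$ such that
$$z=x+c,\qquad x-\xi=a+b+c,\qquad a\in\partial\mathbf g(\xi),\quad b=\Gamma\nabla f(x),\quad c\in\partial\mathbf h(x). \tag{2.2}$$
These are the optimality conditions of the two proximity steps in equation 2.1. With the *residual* $r=x-\xi$, the iteration is $z_{k+1}=z_k-\rho_kr_k$.

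For problem P1 the blocks are scalars. We write $\gamma_v$ and $w_{e,v}$ for the diagonal entries of $\Gamma$ and $W_e$, so that $M_{e,v}=w_{e,v}/\gamma_v$. For $p\in\mathbb R^E$, define $(Ap)_{e,v}=D_{e,v}p_e/M_{e,v}$. Then $\Sigma Ap=\Gamma D^\top p$, and
$$\begin{aligned}
a\in\partial\mathbf g(\xi)&\iff a=Ap\ \text{ with }\ p_e\in\lambda_e\,\partial|\cdot|\Big(\sum_{v\in e}D_{e,v}\xi_{e,v}\Big)\text{ for all }e,\\
c\in\partial\mathbf h(x)&\iff \Sigma c=\Gamma s\ \text{ with }\ s\in\partial h(x).
\end{aligned}\tag{2.3}$$
Here $\partial h$ is the Euclidean subdifferential: for $x\ge0$, it consists of the $s$ such that $s_v\le\lambda_v$, with equality whenever $x_v>0$.

## 3 Optimal Preconditioning for Scalar Signals

### 3.1 Convergence Results

The weights satisfy $w_{e,v}>0$ and $\sum_{e\ni v}w_{e,v}=1$. We give the edge $e=uv$ the length $\omega_e=1/w_{e,u}+1/w_{e,v}$, and set
$$R(w)=\max_{P}\sum_{e\in P}\omega_e,\qquad R(G)=\min_wR(w),\qquad \theta(w)=\max\Big\{\frac\ell\sigma,\ \sqrt{nR(w)\frac\ell\sigma}\Big\},$$
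where $P$ ranges over the simple paths of $G$. The minimum exists because $R(w)$ is continuous and tends to infinity when a weight tends to zero.

**Theorem 3.1.** *Fix $G$, the coefficients $\lambda$, and $\sigma,\ell$ as in hypothesis H1. Let $\Gamma$ and $(W_e)$ satisfy C1–2, and suppose that $\theta=\theta(w)>10$. Then there exist $\varsigma\in\{\sigma,\ell\}$ and a nonempty open set of observations $y\in\mathbb R^V$ with the following property. For problem P1 with $f=\frac\varsigma2|\cdot-y|^2$, there is a starting point $z_0$ such that, for all relaxations satisfying C3 and all $k$,*
$$|x_k-x^*|\ge\Big(1-\frac{10}\theta\Big)^k|x_0-x^*|>0 .$$

**Theorem 3.2.** *Consider problem P1 under hypothesis H1, with any weights satisfying C2. Set $\theta=\theta(w)$, $\Gamma=(\sigma\theta)^{-1}\mathrm{Id}$ and $\rho_k=1$. Then for every $z_0$ and all $k$,*
$$|x_k-x^*|\le9\,\theta^{3/2}\exp\Big(-\frac k{26\,\theta}\Big)\,|z_1-z_0| .$$

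Thus, for given weights, a scalar step size without relaxation is optimal in the worst case, up to a constant factor. The weights matter only through $R(w)$. We measure speed by the asymptotic number of iterations per digit of accuracy, counted as at least one.

**Corollary 3.1.** *Among admissible parameters depending only on $G,\lambda,\sigma,\ell$, the best number of iterations per digit for problem P1, in the worst case over $f$ satisfying H1 and over $z_0$, is within universal constant factors of $\max\{\ell/\sigma,\sqrt{nR(G)\ell/\sigma}\}$. For $\sigma=\ell$, its order is as follows.*

| Graph | Iterations per digit |
|---|---|
| bounded degree, longest simple path with $m$ edges | $\sqrt{nm}$ |
| complete binary tree | $\sqrt{n\log n}$ |
| path or square grid | $n$ |
| complete graph (the largest order over all graphs) | $n^{3/2}$ |

*Proof.* The first claim combines the two theorems. We always have $\omega_e\ge2$, and the uniform weights $w_{e,v}=1/\deg v$ give $\omega_{uv}=\deg u+\deg v$. Hence
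$$2m\le R(G)\le\min\{2m\max_v\deg v,\ 4|E|\}.$$
This gives the first three rows, as well as $R(G)\le2(n-1)^2$ for every graph. On the complete graph, averaging over Hamiltonian paths and applying the Cauchy–Schwarz inequality at each vertex gives $R(w)\ge\frac2n\sum_e\omega_e\ge2(n-1)^2$. ∎

**Remark 3.1.** Uniform weights are optimal up to a constant when degrees are bounded, but not in general. Take a path of $m$ vertices and attach $m$ leaves to each. Uniform weights give $R(w)\asymp m^2$. Giving weight $1/3$ to each path edge and sharing the rest equally among the leaves gives $R(w)\asymp m$. For $\sigma=\ell$, the iteration count drops from order $n$ to order $n^{3/4}$.

### 3.2 Proof of the Lower Bound

We construct a half-line issued from a fixed point along which the iteration is exactly linear and slow. A small step size at one vertex provides one directly. If all step sizes are large, we force the corrections to travel along a longest path. Write $R=R(w)$, $\underline\gamma=\min_v\gamma_v$, and
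$$\varrho_e=1/M_{e,u}+1/M_{e,v}\ge\underline\gamma\,\omega_e,\qquad \alpha_v(\mu)=1-2\mu+\mu\gamma_v\ell .$$

**Lemma 3.1.** *Suppose that $\theta>10$ and $\underline\gamma\sigma>5/\theta$. There exist a spanning tree $T$, a vertex $o$, a number $\mu\in\,]0,5/(2\theta)[$ and a nonzero $\psi\in\mathbb R_+^V$ with $\psi_o=0$, such that*
$$\sum_{e\in T}D_{e,v}\frac{(D\psi)_e}{\varrho_e}=\mu\,\frac{\ell-\mu/\gamma_v}{\alpha_v(\mu)}\,\psi_v\qquad\text{for all }v\ne o. \tag{3.1}$$

*Proof.* Since $\underline\gamma\ell\le4$, we have $\theta>\ell/\sigma$, and so $\theta^2=nR\ell/\sigma$.

Extend a path $P$ of length $R$ to a spanning tree $T$. On $P$, let $\phi$ be the $\omega$-distance along $P$ from one end $o$. Extend $\phi$ as a constant on each branch of $T$ hanging from $P$. Starting from the other end would give $R-\phi$, and $\phi_v^2+(R-\phi_v)^2\ge R^2/2$. We can therefore choose the end $o$ so that $|\phi|^2\ge nR^2/4$.

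On the space $\{\psi\mid\psi_o=0\}$, consider the quadratic form
$$\mathcal Q_\mu(\psi)=\sum_{e\in T}\frac{(D\psi)_e^2}{\varrho_e}-\mu\sum_v\frac{\ell-\mu/\gamma_v}{\alpha_v(\mu)}\,\psi_v^2 .$$
Let $\mu_0=5/(2\theta)<1/4$. For $\mu\in[0,\mu_0]$, we have $\alpha_v(\mu)\in[1/2,3/2]$ and $\mu/\gamma_v\le\sigma/2\le\ell/2$. The form $\mathcal Q_0$ is positive definite, whereas
$$\mathcal Q_{\mu_0}(\phi)\le\frac R{\underline\gamma}-\frac{\mu_0\ell}3\cdot\frac{nR^2}4<\frac{R\sigma}{2\mu_0}\Big(1-\frac{\mu_0^2\theta^2}6\Big)<0 .$$
By continuity, the least eigenvalue of $\mathcal Q_\mu$ vanishes for some $\mu\in\,]0,\mu_0[$. Replacing the entries of a vector by their absolute values does not increase $\mathcal Q_\mu$, so there is a nonzero nonnegative null vector $\psi$. It satisfies equation 3.1. ∎

*Proof of theorem 3.1.* In each of two cases, we choose $\varsigma$, a point $x^*\ge0$, and subgradients $p_e^*\in\lambda_e\partial|\cdot|((Dx^*)_e)$ and $s^*\in\partial h(x^*)$. We then set
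$$y=x^*+(D^\top p^*+s^*)/\varsigma,\qquad a^*=Ap^*,\qquad b^*=\Gamma\nabla f(x^*),\qquad c^*=-a^*-b^* .$$
Then $x^*$ is the solution, $\Sigma c^*=\Gamma s^*$, and $z^*=x^*+c^*$ is a fixed point.

We also choose $\mu\in\,]0,5/\theta]$, a nonzero $\hat x\in\mathbb R^V$ and $\hat p\in\mathbb R^E$, and we set
$$\hat a=A\hat p,\qquad\hat b=\varsigma\Gamma\hat x,\qquad\hat c=\frac{\mu\hat x-\hat a-\hat b}{1-\mu},\qquad\hat z=\hat x+\hat c,\qquad\hat\xi=\hat x-\mu\hat z .$$
These satisfy $\hat x-\hat\xi=\hat a+\hat b+\hat c=\mu\hat z$. Consequently the tuple
$$(x^*+t\hat x,\ x^*+t\hat\xi,\ a^*+t\hat a,\ b^*+t\hat b,\ c^*+t\hat c)$$
satisfies the equalities in equation 2.2 for $z=z^*+t\hat z$.

Suppose that it also satisfies the two inclusions for all $t\in[0,t_0]$, with $t_0>0$. Starting from $z^*+t_0\hat z$, we obtain $z_k=z^*+t_k\hat z$ and $x_k=x^*+t_k\hat x$, where $t_{k+1}=(1-\rho_k\mu)t_k$. Since $0\le\rho_k\mu\le10/\theta<1$, this proves the bound. It remains to make choices for which the inclusions 2.3 hold.

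*Case $\underline\gamma\sigma\le5/\theta$.* Take $\varsigma=\sigma$ and any $x^*$ with distinct positive entries, which determines $p^*$ and $s^*$. Take $\mu=\underline\gamma\sigma$, $\hat p=0$, and let $\hat x$ be the indicator vector of a vertex with $\gamma_v=\underline\gamma$. Then $\hat a=\hat c=0$. For small $t$ no sign changes, so the inclusions persist. Varying $x^*$ yields an open set of observations.

*Case $\underline\gamma\sigma>5/\theta$.* Take $T,o,\mu,\psi$ from lemma 3.1, together with $\varsigma=\ell$, $x^*=0$ and $\hat x_v=\psi_v/\alpha_v(\mu)\ge0$. On the edges, set
$$(p_e^*,\hat p_e)=\begin{cases}\big(0,\ -(D\psi)_e/(\mu\varrho_e)\big)&\text{if }e\in T,\\ \big(\lambda_e\operatorname{sign}(D\psi)_e,\ 0\big)&\text{if }e\notin T.\end{cases}$$
On the vertices, set $s_v^*=\lambda_v$ for $v\ne o$, and $s_o^*=\lambda_o-1$.

From the definitions, $(1-\mu)\hat\xi=\psi+\mu\hat a$, and therefore
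$$(1-\mu)\sum_{v\in e}D_{e,v}\hat\xi_{e,v}=(D\psi)_e+\mu\varrho_e\hat p_e .$$
On $T$ this vanishes, and $|t\hat p_e|\le\lambda_e$ for small $t$. Outside $T$ it has the sign of $p_e^*$. The first inclusion follows.

Next, equation 3.1 gives, for $v\ne o$,
$$(1-\mu)(\Sigma\hat c)_v=(\mu-\gamma_v\ell)\hat x_v-\gamma_v(D^\top\hat p)_v=0 .$$
At these vertices the subgradient stays equal to $\lambda_v$, and $t\hat x_v\ge0$. At $o$ we have $\hat x_o=0$, and the subgradient stays below $\lambda_o$ for small $t$. The second inclusion follows.

The argument is unaffected by small changes of $(p_e^*)_{e\in T}$ and $s_o^*$. Since $T$ is a spanning tree, the affine map from these $n$ numbers to $y$ is bijective, so we again obtain an open set of observations. ∎

### 3.3 Proof of the Upper Bound

We start with a Hoffman bound whose constant is expressed by path lengths. It is a refinement, for graphs, of the type of estimate used by Ene et al. (2017) and Li and Milenkovic (2018).

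**Lemma 3.2.** *Let $\mathcal B\subseteq\mathbb R^E\times\mathbb R^V$ be a product of closed intervals, and suppose that $\mathcal B_d=\{(p,s)\in\mathcal B\mid D^\top p+s=d\}$ is nonempty. For every $(p,s)\in\mathcal B$, there exists $(p^*,s^*)\in\mathcal B_d$ such that*
$$\sum_e\omega_e(p_e-p_e^*)^2\le nR\,|D^\top p+s-d|^2 .$$

*Proof.* Let $(p^*,s^*)$ minimize the left-hand side over $\mathcal B_d$, and call the minimum $J$. The constraints are polyhedral, so there is a multiplier $\psi\in\mathbb R^V$ with the following properties:

- each $\nu_e=\omega_e(p_e-p_e^*)-(D\psi)_e$ is normal at $p_e^*$ to the interval of $e$;
- each $-\psi_v$ is normal at $s_v^*$ to the interval of $v$.

Consider the spanning subgraph formed by the edges with $\nu_e=0$. Suppose that one of its components $S$ contains no zero of $\psi$. Add a constant to $\psi$ on $S$, moving it continuously from $0$ towards $-\psi_v$ for some $v\in S$. Stop as soon as $\psi$ vanishes at a vertex of $S$, or $\nu$ vanishes on an edge leaving $S$. No sign is reversed, so $\psi$ is still a multiplier, and the number of components without a zero has decreased.

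After finitely many such steps, every vertex $v$ is joined to a zero of $\psi$ by a simple path on which $(D\psi)_e=\omega_e(p_e-p_e^*)$. The Cauchy–Schwarz inequality along this path gives $\psi_v^2\le RJ$. By the normality conditions,
$$J=\psi^\top D^\top(p-p^*)+\nu^\top(p-p^*)\le\psi^\top(D^\top p+s-d)\le\sqrt{nRJ}\,|D^\top p+s-d| .\qquad∎$$

From now on, the parameters are those of theorem 3.2, and $\gamma=1/(\sigma\theta)$. Then
$$\gamma\ell\le1,\qquad nR\,\gamma\ell\le\theta,\qquad\sqrt{nR}\le\theta .$$
The map $x\mapsto b$ is $\theta^{-1}$-strongly monotone and $(\gamma\ell)^{-1}$-cocoercive. Let $F^*$ be the optimal value. To a tuple satisfying equation 2.2, we attach the Lagrangian value
$$\Lambda=\mathbf g(\xi)+f(x)+h(x)+\langle a\,|\,r\rangle .$$

**Proposition 3.1.** *For every $z\in\mathbf H$,*
$$\|x-x^*\|\le(1+\sqrt2)\,\theta\|r\|\qquad\text{and}\qquad F^*-\Lambda\le(2+\sqrt2)\,\theta\|r\|^2 .$$

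*Proof.* Let $(p,s)$ represent $(a,c)$ as in equation 2.3. Apply lemma 3.2 with $d=-\nabla f(x^*)$ and
$$\mathcal B=\prod_e[-\lambda_e,\lambda_e]\times\prod_v\,]-\infty,\lambda_v] .$$
The nonsmooth part of the objective is the support function of $\mathcal B$ at $(Dx,x)$. By optimality of $x^*$, the set $\mathcal B_d$ contains a subgradient of this support function at $(Dx^*,x^*)$. All elements of $\mathcal B_d$ have the same inner product $d^\top x^*$ with that point, so all of them are subgradients.

Set $a^*=Ap^*$, $b^*=\gamma\nabla f(x^*)$ and $c^*=-a^*-b^*$. Then $a^*\in\partial\mathbf g(x^*)$ and $c^*\in\partial\mathbf h(x^*)$. Moreover, $\|a-a^*\|^2=\gamma\sum_e\omega_e(p_e-p_e^*)^2$ and $\gamma(D^\top p+s-d)=\Sigma r-(b-b^*)$. The lemma thus gives
$$\|a-a^*\|\le\sqrt{nR}\,\big(\|r\|+\|b-b^*\|\big).$$
With $\chi=\langle b-b^*\,|\,x-x^*\rangle$, cocoercivity and strong monotonicity yield
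$$\|a-a^*\|\le\theta\|r\|+\sqrt{\theta\chi},\qquad\|x-x^*\|\le\sqrt{\theta\chi}. \tag{3.2}$$

By monotonicity of the subdifferentials,
$$0\le\langle a-a^*\,|\,\xi-x^*\rangle+\langle c-c^*\,|\,x-x^*\rangle=\langle r\,|\,x-x^*\rangle-\chi-\langle a-a^*\,|\,r\rangle .$$
Hence $\chi\le\theta\|r\|^2+2\|r\|\sqrt{\theta\chi}$, which implies $\sqrt{\theta\chi}\le(1+\sqrt2)\theta\|r\|$. This proves the first claim.

Finally, the three subgradient inequalities at $x^*$ give $\Lambda\ge F^*+\langle a-a^*\,|\,r\rangle$. The second claim follows from equation 3.2. ∎

Combining an error bound of order $\theta$ with Fejér monotonicity would only give order $\theta^2$ iterations. We avoid this loss by showing that $\Lambda$ increases by about $\|r\|^2$ at each step, up to terms controlled by strong convexity.

*Proof of theorem 3.2.* Write $\Delta x=x_{k+1}-x_k$, and similarly for the other variables. From $z_{k+1}=z_k-r_k$ and equation 2.2,
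$$\Delta c=-r_k-\Delta x,\qquad\Delta\xi=\Delta x-\Delta r,\qquad\Delta a=r_{k+1}+\Delta x-\Delta b .$$
Monotonicity gives
$$0\le\langle\Delta\xi\,|\,\Delta a\rangle+\langle\Delta x\,|\,\Delta c\rangle=-\langle\Delta x\,|\,\Delta b\rangle-\langle\Delta r\,|\,r_{k+1}\rangle+\langle\Delta r\,|\,\Delta b\rangle .$$
Now $2\langle\Delta r\,|\,r_{k+1}\rangle=\|r_{k+1}\|^2-\|r_k\|^2+\|\Delta r\|^2$, and $\|\Delta b\|^2\le\langle\Delta x\,|\,\Delta b\rangle$. Therefore
$$\|r_{k+1}\|^2\le\|r_k\|^2-2\langle\Delta x\,|\,\Delta b\rangle+\|\Delta b\|^2\le\|r_k\|^2-\theta^{-1}\|\Delta x\|^2 . \tag{3.3}$$

The subgradient inequalities at step $k$ give
$$\begin{aligned}
\Lambda_{k+1}-\Lambda_k&\ge\langle a_k\,|\,\Delta\xi\rangle+\langle b_k+c_k\,|\,\Delta x\rangle+\langle a_{k+1}\,|\,r_{k+1}\rangle-\langle a_k\,|\,r_k\rangle\\
&=\langle r_k\,|\,\Delta x\rangle+\|r_{k+1}\|^2+\langle r_{k+1}\,|\,\Delta x-\Delta b\rangle\\
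&\ge\|r_{k+1}\|^2-\tfrac12\|r_k\|^2-2\|\Delta x\|^2 ,
\end{aligned}$$
where we used $\|r_{k+1}\|\le\|r_k\|$ and $\|\Delta x-\Delta b\|\le\|\Delta x\|$.

Since $\gamma\ell\le1$ and $\rho_k=1$, the sequence $(z_k)$ converges to a fixed point (Raguet, 2017, theorem 3.2). As $h$ is continuous on its domain, $\Lambda_k\to F^*$. Set $S_k=\sum_{j\ge k}\|r_j\|^2$. We sum the last inequality from $k$ onwards, and use equation 3.3 and proposition 3.1 to get
$$\tfrac12S_k\le F^*-\Lambda_k+(1+2\theta)\|r_k\|^2\le\tfrac{13}2\,\theta\|r_k\|^2 .$$
Thus $S_{k+1}=S_k-\|r_k\|^2\le(1-\frac1{13\theta})S_k$, and so $\|r_k\|^2\le13\theta\exp(-\frac k{13\theta})\|r_0\|^2$.

We conclude with proposition 3.1, noting that $(1+\sqrt2)\sqrt{13}<9$, that $\sqrt\gamma\,\|x_k-x^*\|=|x_k-x^*|$, and that $\sqrt\gamma\,\|r_0\|\le|z_1-z_0|$. ∎

**Remark 3.2.** The same proof applies when $h$ is the support function of any product of closed intervals, for instance $h=0$.

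It also applies to any separable polyhedral $h$, provided that $z_0$ is close enough to a fixed point. Indeed, the iteration is nonexpansive, so all $x_k$ and $\xi_k$ then stay close to $x^*$. By polyhedrality, the pairs $(p_k,s_k)$ lie in the product of the scalar subdifferentials at $(Dx^*,x^*)$, which we take as $\mathcal B$.

## 4 An Exponential Lower Bound for Three Labels

### 4.1 Statement

With two labels, the substitution $x_v=(t_v,1-t_v)$ turns problem P2 into a scalar problem with $h=\iota_{[0,1]^V}$. Its data term, extended quadratically outside the box, has $\ell/\sigma\le4/\beta^2$. By remark 3.2, on graphs of bounded degree this formulation is solved locally in $O(n)$ iterations per digit, for fixed $\beta$. With a third label, no preconditioner achieves a polynomial bound.

**Theorem 4.1.** *Let $|K|=3$, $\beta\in\,]0,1[$, $0<\lambda<(1-\beta)^2/48$ and $m\ge2$. There is an instance of problem P2, on a graph with $n=10m+13$ vertices and maximum degree four, with the following property. For all preconditioners satisfying C1–2 with $L$ as in H2, iteration 2.1 has a fixed point $z^*$ such that, for every fixed sequence $(\rho_k)$ satisfying C3, an estimate*
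$$|x_k-x^*|\le C\eta^k|z_0-z^*|\qquad\text{for all }k\text{ and all }z_0\text{ in a neighborhood of }z^*, \tag{4.1}$$
*with constants $C,\eta\geq0$, is possible only if*
$$\eta\ge1-64\,n\,2^{-m}.$$

The instance is fixed before the parameters, which may therefore depend on its data and solution. The constant $C$ and the neighborhood may depend on all of these. The conclusion also applies to estimates in terms of $|z_1-z_0|$, as in theorem 3.2, because $z_1-z_0$ is Lipschitz in $z_0$ and vanishes at $z^*$.

### 4.2 The Instance

We start from $4m+5$ vertices called *cells*: $\mathsf O_j,\mathsf P_j,\mathsf Q_j$ for $0\le j\le m$, then $\mathsf S_j$ for $0\le j<m$, and finally $\mathsf X,\mathsf Y$. Consecutive cells $\mathsf O_j,\mathsf O_{j+1}$ are joined by an edge.

A *link* between two cells is a new vertex adjacent to both, and carries one of the three labels. We add the following $6m+8$ links, where $j$ takes all values for which the cells exist.

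| Label | Linked cells |
|---|---|
| 1 | $\mathsf P_j\mathsf Q_j,\quad \mathsf S_j\mathsf P_{j+1},\quad \mathsf X\mathsf Y$ |
| 2 | $\mathsf P_j\mathsf O_j,\quad \mathsf S_j\mathsf Q_j,\quad \mathsf X\mathsf Q_0,\quad \mathsf Y\mathsf Q_m$ |
| 3 | $\mathsf Q_j\mathsf O_j,\quad \mathsf S_j\mathsf P_j,\quad \mathsf X\mathsf P_m,\quad \mathsf Y\mathsf O_m$ |

The graph has $10m+13$ vertices, $13m+16$ edges and maximum degree four. In particular, $\dim\mathbf H=6|E|\le8n$.

Let $x_v^*=(\frac13,\frac13,\frac13)$ at every cell. At a link of label $i$, let $x^*_{v,i}=\frac13$, and let the other two entries be $\frac12$ and $\frac16$. Call a pair $(e,i)$ *fused* if $(Dx^*)_{e,i}=0$. The two edges of a link are fused in its label only, and the edges $\mathsf O_j\mathsf O_{j+1}$ are fused in all labels.

We now choose the data so that $x^*$ is the solution. Set $p^*=\lambda\operatorname{sign}(Dx^*)$, which is zero on fused pairs. Let $d=D^\top p^*$ and $\bar d_v=\sum_i\tilde x^*_{v,i}d_{v,i}$, and define
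$$q_{v,i}=x^*_{v,i}+\tilde x^*_{v,i}\,\frac{d_{v,i}-\bar d_v}{(1-\beta)^2}.$$
Then $\sum_iq_{v,i}=1$. Since $|d_{v,i}|\le4\lambda$, we also have $q_{v,i}\ge\frac16-8\lambda/(1-\beta)^2>0$. Moreover,
$$\nabla f(x^*)_{v,i}+d_{v,i}=-(1-\beta)\frac{\tilde q_{v,i}}{\tilde x^*_{v,i}}+d_{v,i}=\bar d_v-(1-\beta).$$
This does not depend on $i$, so $x^*$ is optimal.

The solution lies in the relative interior of the simplices, and the multipliers of the fused pairs lie at the center of $[-\lambda,\lambda]$. The entries of $q$ belong to a finite set independent of $m$. The slowness will therefore come neither from degeneracy nor from exponentially small numbers in the data.

### 4.3 Proof of the Lower Bound

Fix admissible preconditioners, and consider the subspaces of $\mathbf H$
$$U=\Big\{\zeta\in\mathcal H\ \Big|\ \sum_i\zeta_{v,i}=0\text{ for all }v\Big\},\qquad Z=\{\zeta\in\mathbf H\mid\zeta_{e,u,i}=\zeta_{e,v,i}\text{ for all fused }(e,i),\ e=uv\}.$$
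Orthogonality, distances and the projectors $\Pi_U,\Pi_Z$ refer to the metric of $\mathbf H$. The sine of the Friedrichs angle between $U$ and $Z$ is
$$\varepsilon=\min_{\zeta\in U\setminus Z}\frac{\operatorname{dist}(\zeta,Z)}{\operatorname{dist}(\zeta,U\cap Z)}>0 .$$

**Proposition 4.1.** *For all admissible preconditioners, $\varepsilon\le2^{1-m}$.*

*Proof.* Let $\zeta\in U\cap Z$. After subtracting the constant field $\zeta_{\mathsf O_0}$, it vanishes at all the cells $\mathsf O_j$. The links then force
$$\zeta_{\mathsf P_j}=(t_j,0,-t_j),\qquad\zeta_{\mathsf Q_j}=(t_j,-t_j,0),\qquad\zeta_{\mathsf S_j}=(2t_j,-t_j,-t_j),\qquad t_{j+1}=2t_j, \tag{4.2}$$
together with $\zeta_{\mathsf X}=(t_0+t_m,-t_0,-t_m)$ and $\zeta_{\mathsf Y}=(t_m,-t_m,0)$. The link $\mathsf X\mathsf Y$ gives $t_0=0$. Hence every element of $U\cap Z$ takes the same value at all cells.

Let $e_{\mathsf X}$ be the edge between $\mathsf X$ and the link $\mathsf X\mathsf P_m$, and let $e_{\mathsf Y}$ be the edge between $\mathsf Y$ and the link $\mathsf Y\mathsf O_m$. Set
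$$\kappa_{\mathsf X}=(M_{e_{\mathsf X},\mathsf X}^{-1})_{33},\qquad\kappa_{\mathsf Y}=(M_{e_{\mathsf Y},\mathsf Y}^{-1})_{33}.$$
The linear form $\varphi(\zeta)=\zeta_{e_{\mathsf Y},\mathsf Y,3}-\zeta_{e_{\mathsf X},\mathsf X,3}$ vanishes on $U\cap Z$ and has norm $\sqrt{\kappa_{\mathsf X}+\kappa_{\mathsf Y}}$.

Put $\delta=2^{-m}$. Define $\zeta\in U$ by $\zeta_{\mathsf O_j}=0$ and equation 4.2 with $t_j=2^{j-m}$. Since $t_0\neq0$, some constraint must fail, and we place the failure where the metric penalizes it less:
$$(\zeta_{\mathsf X},\zeta_{\mathsf Y})=\begin{cases}\big((1,-\delta,\delta-1),\ (1,-1,0)\big)&\text{if }\kappa_{\mathsf X}\ge\kappa_{\mathsf Y},\\ \big((1+\delta,-\delta,-1),\ (1+\delta,-1,-\delta)\big)&\text{otherwise.}\end{cases}$$
Each link receives the vector of the second of its two cells in the table.

All fused equalities then hold, except for $(e_{\mathsf X},3)$ in the first case and $(e_{\mathsf Y},3)$ in the second, where the discrepancy is $\delta$. In a metric $M$, the shortest vector with third coordinate $\pm\delta$ has norm $\delta/\sqrt{(M^{-1})_{33}}$. Correcting the single block $(e_{\mathsf X},\mathsf X)$, respectively $(e_{\mathsf Y},\mathsf Y)$, thus gives
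$$\operatorname{dist}(\zeta,Z)\le\frac\delta{\sqrt{\max\{\kappa_{\mathsf X},\kappa_{\mathsf Y}\}}} .$$
In both cases $\varphi(\zeta)=1-\delta$, so that
$$\operatorname{dist}(\zeta,U\cap Z)\ge\frac{1-\delta}{\sqrt{\kappa_{\mathsf X}+\kappa_{\mathsf Y}}} .$$
Therefore $\varepsilon\le\sqrt2\,\delta/(1-\delta)\le2\delta$. ∎

We next linearize the iteration. Set $a^*_{e,v}=D_{e,v}M_{e,v}^{-1}p_e^*$, $b^*=\Gamma\nabla f(x^*)$, $c^*=-a^*-b^*$ and $z^*=x^*+c^*$. By § 4.2, $a^*\in\partial\mathbf g(x^*)$ and $c^*\in U^\perp=\partial\mathbf h(x^*)$, so $z^*$ is a fixed point.

Near $x^*$, the functional $\mathbf h$ is the indicator of $x^*+U$. Also near $x^*$, the set $\partial\mathbf g$ is constant along $x^*+Z$, and it contains a neighborhood of $a^*$ in $a^*+Z^\perp$. The two proximity operators are thus locally affine, with linear parts $\Pi_U$ and $\Pi_Z$.

It follows that $z\mapsto r$ is smooth near $z^*$. Its derivative at $z^*$ is the map $N\colon z\mapsto x-\xi$, where now
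$$x=\Pi_Uz,\qquad c=z-x,\qquad b=\Gamma\nabla^2f(x^*)x,\qquad\xi=\Pi_Z(x-c-b),\qquad a=x-c-b-\xi .$$
In particular,
$$Nz=\Pi_Zz\qquad\text{for all }z\in U^\perp . \tag{4.3}$$

The operator $N$ need not be normal, so a small angle does not immediately give a small eigenvalue. We bridge this gap by a triangularization argument in the spirit of Davies and Simon (2006).

**Proposition 4.2.** *$N$ has a complex eigenvalue $\mu$ with $0<|\mu|\le2\varepsilon\dim\mathbf H$.*

*Proof.* Write $r=Nz=a+b+c$. We have $\langle x\,|\,c\rangle=\langle\xi\,|\,a\rangle=0$, and $\langle x\,|\,b\rangle\ge\|b\|^2/4$ by H2 and C1. Hence
$$\langle z\,|\,Nz\rangle=\|r\|^2-\langle r\,|\,b\rangle+\langle x\,|\,b\rangle\ge\|r-b/2\|^2\ge0 . \tag{4.4}$$
If $Nz=0$, this gives $\langle x\,|\,b\rangle=0$. The Hessian being positive definite, we get $x=\xi=0$ and $z=c=-a\in U^\perp\cap Z^\perp$. Since the range of $N$ lies in $U+Z$, the restriction $N_0$ of $N$ to $U+Z$ is invertible.

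Choose a unit vector $\zeta\in U\cap(U\cap Z)^\perp$ attaining $\varepsilon$. By the Rayleigh principle, $\Pi_U\Pi_Z\zeta=(1-\varepsilon^2)\zeta$. Then $z=\Pi_Z\zeta-(1-\varepsilon^2)\zeta$ belongs to $(U+Z)\cap U^\perp$, and $\|z\|^2=\varepsilon^2(1-\varepsilon^2)>0$. By equation 4.3, $Nz=\varepsilon^2\Pi_Z\zeta$, whose norm is $\varepsilon\|z\|$. Thus $\|N_0^{-1}\|\ge1/\varepsilon$.

Represent $N_0^{-1}$ by an upper triangular matrix $Y$ in an orthonormal basis of the complexification of $U+Z$. By equation 4.4, $Y+Y^*$ is positive semidefinite. Its $2\times2$ principal minors give
$$|Y_{ij}|^2\le4\operatorname{Re}Y_{ii}\,\operatorname{Re}Y_{jj}\qquad\text{for }i<j .$$
Let $\mu$ be an eigenvalue of $N_0$ of least modulus. Then every entry of $Y$ has modulus at most $2/|\mu|$, and so $1/\varepsilon\le\|Y\|\le2\dim\mathbf H/|\mu|$. ∎

*Proof of theorem 4.1.* We may assume that $64n2^{-m}<1$. By propositions 4.1 and 4.2, $N$ has a complex eigenvector $\hat z$ whose eigenvalue satisfies
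$$0<|\mu|\le32\,n\,2^{-m}<1/2 .$$
We have $\Pi_U\hat z\ne0$. Otherwise, by equation 4.3, $\mu$ would be an eigenvalue of the projector $\Pi_Z$.

For each fixed $k$, the map $z_0\mapsto x_k$ is differentiable at $z^*$, with derivative $\Pi_U\prod_{j<k}(\mathrm{Id}-\rho_jN)$. Estimate 4.1 bounds the Euclidean operator norm of this derivative by $C\eta^k$. Applying the derivative to $\hat z$, we obtain a constant $C'$ such that, for all $k$,
$$(1-2|\mu|)^k\le\prod_{j<k}|1-\rho_j\mu|\le C'\eta^k .$$
Hence $\eta\ge1-2|\mu|\ge1-64\,n\,2^{-m}$. ∎

## 5 Conclusion

For the scalar problem with a strongly convex data term, worst-case optimal preconditioning amounts, up to constants, to minimizing a weighted longest path and choosing one scalar step size. For the labeling problem with three labels, no fixed admissible preconditioner guarantees a polynomial number of iterations per digit.

Both lower bounds concern the edgewise splitting with a worst-case starting point. They do not bound the complexity of the problems themselves, or the cost of reaching a moderate accuracy. Two questions remain open: the optimal order for problem P1 when the preconditioner may depend on the observations, and the effect of reconditioning indefinitely along iterations.

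## References

D. Applegate, O. Hinder, H. Lu, and M. Lubin. Faster first-order primal-dual methods for linear programming using restarts and sharpness. *Mathematical Programming*, 201, 2023.

F. J. Aragón-Artacho and D. Torregrosa-Belén. A direct proof of convergence of Davis–Yin splitting algorithm allowing larger stepsizes. *Set-Valued and Variational Analysis*, 30, 2022.

H. H. Bauschke, J. Y. Bello Cruz, T. T. A. Nghia, H. M. Phan, and X. Wang. The rate of linear convergence of the Douglas–Rachford algorithm for subspaces is the cosine of the Friedrichs angle. *Journal of Approximation Theory*, 185, 2014.

E. B. Davies and B. Simon. Eigenvalue estimates for non-normal matrices and the zeros of random orthogonal polynomials on the unit circle. *Journal of Approximation Theory*, 141, 2006.

D. Davis and W. Yin. A three-operator splitting scheme and its optimization applications. *Set-Valued and Variational Analysis*, 25, 2017.

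L. Ding, H. Lu, and J. Yang. On the local linear convergence of operator splitting methods for conic programming. arXiv:2608.16054, 2026.

A. Ene, H. L. Nguyen, and L. A. Végh. Decomposable submodular function minimization: discrete and continuous. In *Advances in Neural Information Processing Systems*, 2017.

G. França and J. Bento. How is distributed ADMM affected by network topology? arXiv preprint, 2017.

P. Giselsson and S. Boyd. Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. *IEEE Transactions on Automatic Control*, 62, 2017.

A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49, 1952.

P. Li and O. Milenkovic. Revisiting decomposable submodular function minimization with incidence relations. arXiv:1803.03851, 2018.

C. Molinari, J. Liang, and J. Fadili. Convergence rates of forward–Douglas–Rachford splitting method. *Journal of Optimization Theory and Applications*, 182, 2019.

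R. Nishihara, S. Jegelka, and M. I. Jordan. On the convergence rate of decomposable submodular function minimization. In *Advances in Neural Information Processing Systems*, 2014.

D. Průša and T. Werner. LP relaxation of the Potts labeling problem is as hard as any linear program. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 39, 2017.

H. Raguet. A note on the forward-Douglas–Rachford splitting for monotone inclusion and convex optimization. arXiv:1704.06948, 2017.

H. Raguet, J. Fadili, and G. Peyré. A generalized forward-backward splitting. *SIAM Journal on Imaging Sciences*, 6, 2013.

H. Raguet and L. Landrieu. Preconditioning of a generalized forward-backward splitting and application to optimization on graphs. *SIAM Journal on Imaging Sciences*, 8, 2015.

K. van Treek, J. F. Peña, J. C. Vera, and L. F. Zuluaga. Linear convergence and error bounds for optimization without strong convexity. arXiv:2510.27540, 2025.

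Z. Ye, T. Möllenhoff, T. Wu, and D. Cremers. Optimization of graph total variation via active-set-based combinatorial reconditioning. In *International Conference on Artificial Intelligence and Statistics*, 2020.
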